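\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{{\rm E}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\G}{_{\rm G}}

\begin{document}
\title{Cram\'er-Rao Bounds for Sign Measurements with Non-Gaussian Sensing Matrix Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector $\bw\in\mathbb R^p$ is to be estimated from sign measurements with a perturbed sensing matrix and additive Gaussian noise. Under Gaussian perturbation, the Cram\'er-Rao Lower Bound (CRLB) on the relative error grows like $(1+\gamma)^2$ even for the best sensing matrix, where $\gamma$ is the ratio of multiplicative to additive noise variance. We ask how much this best bound can change if the perturbation entries are i.i.d.\ with another known law of mean zero and the same variance. Our main result is a lower bound. Fix any such law and any $\beta<1$ larger than the mass of its largest atom. For most directions of $\bw$, the best CRLB is within a factor $1+o(1)$ of the Gaussian one as $p\to\infty$, throughout the range $(1+\gamma)^2\le\beta^{-p}$. The exponent is sharp for symmetric binary perturbation, where the bound stops growing at $\gamma^2=2^{p+o(p)}$. We also show that the Gaussian law is not the least favorable, and that the worst law is worse by an explicit factor, about $1.62$. Finally, for uniform perturbation we determine the best CRLB per measurement up to universal constants, for every $p$ and every nonzero $\bw$.
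\end{abstract}

\section{Introduction}

Zhu, Wang and Gu \cite{ZWG} considered the recovery of a deterministic vector $\bw\in\mathbb R^p$ from
\begin{equation}\label{model}
\mathbf y={\rm sign}\left((\bH+\mathbf E)\T\bw+\mathbf n\right).
\end{equation}
The matrix $\bH=[\bh_1,\dots,\bh_N]\in\mathbb R^{p\times N}$ is known. The perturbation $\mathbf E$ and the noise $\mathbf n\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf I)$ are independent and unobserved. In \cite{ZWG} the entries of $\mathbf E$ are i.i.d.\ $\mathcal N(0,\sigma_e^2)$.

Here the entries of $\mathbf E/\sigma_e$ are i.i.d.\ with an arbitrary known law $\mu$ of mean zero and variance one. No density or higher moment is required. We assume that $\bw\neq\mathbf 0$ and that $\sigma_e,\sigma_n>0$ are known, and we write
\[
\gamma=\sigma_e^2\|\bw\|_2^2/\sigma_n^2,\qquad \sigma_z^2=\sigma_n^2(1+\gamma),\qquad \alpha=\max_{x}\mu(\{x\})<1 .
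\]

\subsection{Problem Background}

Scaling $\bw$ scales both $\bH\T\bw$ and $\mathbf E\T\bw$. The signs therefore reveal $\|\bw\|_2$ only by comparison with the additive noise, and the perturbation hides this reference. Proposition~1 of \cite{ZWG} measures the damage: the CRLB on the mean square error (MSE) contains a term proportional to $\gamma^2$. The calculation depends on the equivalent noise $\mathbf E\T\bw+\mathbf n$ being exactly Gaussian.

Rounding errors in a sensing matrix are closer to uniform, and two-level errors are binary. For such laws the norm of $\bw$ affects the shape of the equivalent noise as well as its variance, so one may hope to avoid the factor $\gamma^2$. The central limit theorem does not settle the matter. In the Gaussian model, doubling $\bw$ moves the outcome probabilities by $O(1/\gamma)$. The error of the normal approximation is generally of order $1/p$ even for typical directions \cite{KS}, which is far larger once $\gamma\gg p$.

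\subsection{Main Contribution}

We study a penalty $\Pi(\bw)$, defined so that the smallest CRLB over all sensing matrices is asymptotic to $\|\bw\|_2^2\Pi(\bw)/N$ as $N\to\infty$. It also yields a lower bound for biased estimators with adaptive sensing. For Gaussian perturbation it equals $\Pi\G\approx(1+\gamma)^2/0.608$.

The main result, Theorem~\ref{thm:main}, says that changing the law typically gains nothing until $\gamma$ is exponentially large. For fixed $\mu$ and $\beta\in(\alpha,1)$, and for most directions as $p\to\infty$,
\[
\Pi(\bw)\ge(1-o(1))\min\{\Pi\G,\beta^{-p}\}\quad\text{for all }\gamma .
\]
For symmetric binary perturbation $\Pi(\bw)=O(2^p)$ always holds, so the exponent is optimal. Theorem~\ref{thm:fim} shows that, for most directions and $(1+\gamma)^2\le\beta^{-p}$, the whole Fisher information matrix (FIM) of \cite{ZWG} remains asymptotically correct for nondegenerate matrices with bounded $|\bh_i\T\bw|/\sigma_z$.

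Two further results hold in every dimension. Theorem~\ref{thm:worst} finds the best constant in $\Pi(\bw)\le C\,\Pi\G$ and a law that approaches it. Theorem~\ref{thm:unif} gives the order of $\Pi(\bw)$ under uniform perturbation. There, a gain beyond a constant factor occurs only if nearly all the energy of $\bw$ lies in three coordinates.

\subsection{Related Work}

The closest work is \cite{ZWG}, from which we take the model and the ratio $\gamma$. The unquantized model is analyzed in \cite{WEY,TCG}, and quantization with thresholds under multiplicative Gaussian noise in \cite{ZLBG}. Without perturbation, the norm can be recovered from known thresholds \cite{KSW}, and its minimax rate in logistic regression with Gaussian design is found in \cite{CM}. Non-Gaussian sensing vectors are treated in \cite{ALPV}, where they are observed and only the direction is estimated. We know of no earlier results of the present kind for non-Gaussian $\mathbf E$ in \eqref{model}.

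For unquantized location problems, Gaussian noise maximizes the CRLB \cite{SB}. Theorem~\ref{thm:worst} shows that this principle fails here. Its proof is a second-order analogue of the differential inequality used for one-bit location estimation in \cite{CV}.

Averaging a Fourier transform over directions is a classical idea \cite{Kaufman}. It gives normal and Edgeworth approximations for typical weighted sums, with errors polynomial in $1/p$ \cite{KS,Bobkov}. We need to control the derivative of a density at exponentially fine resolution, and relative to a tail probability that may be exponentially small. For this we combine the averaging with Cram\'er's exponential tilting. The proof of Theorem~\ref{thm:unif} uses a Landau-Kolmogorov inequality and a convolution of four densities. It parallels the Fisher information bound for a convolution of three densities in \cite{BCG}.

\medskip\noindent\textbf{Notation}

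The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $Z\sim\mathcal N(0,1)$ is independent of all other variables. A variable $X$ has distribution function $F_X$ and density $f_X$. The vector $\be\in\mathbb R^p$ has i.i.d.\ entries with law $\mu$. A statement holds \emph{for most directions} if it holds whenever $\bw/\|\bw\|_2$ lies in a set whose uniform measure on the sphere tends to one as $p\to\infty$. This set does not depend on $\|\bw\|_2$, $\sigma_e$, $\sigma_n$, $N$ or $\bH$. Positive constants $c,C$ may change from line to line.

Section~2 defines the penalty and finds the least favorable law. Section~3 contains the lower bound and its sharpness, and Section~4 treats uniform perturbation. Sections~5 and~6 discuss limitations and conclude. The longer proofs are in the appendices.

\section{Cram\'er-Rao Lower Bound}

A measurement with sensing vector $\bh$ equals $1$ with probability
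\[
P_{\bh}(\bw)=\E\,\Phi\big((\bh+\sigma_e\be)\T\bw/\sigma_n\big).
\]
The FIM is $\bJ=\sum_i\nabla P_{\bh_i}\nabla P_{\bh_i}\T/(P_{\bh_i}(1-P_{\bh_i}))$. The CRLB on the MSE is ${\rm tr}(\bJ^{-1})$, taken to be infinite if $\bJ$ is singular. Define
\[
k_X(x)=\frac{f_X'(x)^2}{F_X(x)(1-F_X(x))},\qquad K(X)=\sup_x k_X(x).
\]
With the equivalent noise $z=\sigma_e\be\T\bw+\sigma_nZ$, the penalty is
\begin{equation}\label{penalty}
\Pi(\bw)=\frac1{\sigma_n^4K(z)} .
\end{equation}
For Gaussian $\mu$ this becomes
\[
\Pi\G=\frac{(1+\gamma)^2}{\kappa\G},\qquad \kappa\G=\max_x\frac{x^2\phi(x)^2}{\Phi(x)\Phi(-x)}\approx0.608 .
\]
The next proposition explains the definition.

\begin{proposition}\label{prop:crlb}
For $N\ge p$,
\begin{equation}\label{best}
\frac{\|\bw\|_2^2\,\Pi(\bw)}{N}\le\inf_{\bH}{\rm tr}(\bJ^{-1})\le\frac{\|\bw\|_2^2\,\Pi(\bw)}{N-p+1}.
\end{equation}
Moreover, fix a unit vector $\bu$ and $r_0>0$, and put $\Pi_0=\inf_{r\in[r_0,2r_0]}\Pi(r\bu)$. Even if $\bu$ is known and each $\bh_i$ is chosen after seeing the earlier signs, every estimator satisfies
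\begin{equation}\label{minimax}
\sup_{r\in[r_0,2r_0]}\E_{r\bu}\|\hat\bw-r\bu\|_2^2\ge\frac{r_0^2}{N/\Pi_0+4\pi^2}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:crlb}.\end{proof}

We first ask how large the penalty can be. For $0<q<1$ let
\[
A(q)=\int_0^{\min\{q,1-q\}}\!\sqrt{t(1-t)}\dd t,\qquad Q_*(q)=\int_{1/2}^q\frac{\dd t}{\sqrt{2A(t)}}.
\]
The function $Q_*$ is bounded, because $A(t)$ is of order $t^{3/2}$ near zero. Set $v_*=\int_0^1Q_*(q)^2\dd q$ and $\kappa_*=v_*^2$. Let $\mu_*$ be the law with quantile function $Q_*/\sqrt{v_*}$. It is symmetric and has variance one.

\begin{theorem}\label{thm:worst}
For every $\mu$, $p$ and $\bw$, one has $\Pi(\bw)\le(1+\gamma)^2/\kappa_*$. If $\mu=\mu_*$ and $\bw$ has one nonzero coordinate, then $\Pi(\bw)\ge\gamma^2/\kappa_*$. Consequently
\[
\sup_{\mu,\bw}\ \Pi(\bw)/\Pi\G=\kappa\G/\kappa_*>1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:worst}.\end{proof}

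Numerical integration gives $\kappa_*\approx0.375$ and $\kappa\G/\kappa_*\approx1.62$. These values are not used in the proofs.

\section{Lower Bounds for an Arbitrary Law}

We now ask how much smaller than its Gaussian value the CRLB can be. In Theorems~\ref{thm:fim} and~\ref{thm:main} the law $\mu$ is fixed while $p$ grows.

\subsection{The Case of a Given Sensing Matrix}

Let $\bJ\G$ be the FIM for Gaussian perturbation with the same $\bH,\bw,\sigma_e,\sigma_n$. It is the matrix computed in \cite[Theorem~2]{ZWG}.

\begin{theorem}\label{thm:fim}
Fix $\mu$, $\beta\in(\alpha,1)$, $B>0$ and $\epsilon\in(0,1)$. For most directions, the conditions
\begin{equation}\label{design}
(1+\gamma)^2\le\beta^{-p},\qquad \max_i|\bh_i\T\bw|\le B\sigma_z,\qquad \bH\bH\T\succeq\frac{N\sigma_z^2}{B\|\bw\|_2^2}\mathbf I
\end{equation}
imply $(1-\epsilon)\bJ\G\preceq\bJ\preceq(1+\epsilon)\bJ\G$.
\end{theorem}
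\begin{proof}See Appendices~\ref{app:prelim} and~\ref{app:fim}.\end{proof}

\subsection{The Case of an Optimized Sensing Matrix}

A designer can violate \eqref{design} by probing the far tails of $z$, which need not resemble Gaussian tails. The main theorem covers all such designs.

\begin{theorem}\label{thm:main}
Fix $\mu$, $\beta\in(\alpha,1)$ and $\epsilon\in(0,1)$. For most directions, simultaneously for all $\gamma>0$,
\begin{equation}\label{main}
(1-\epsilon)\min\{\Pi\G,\beta^{-p}\}\le\Pi(\bw)\le(1+\epsilon)\Pi\G .
\end{equation}
\end{theorem}
\begin{proof}See Appendices~\ref{app:prelim} and~\ref{app:main}.\end{proof}

By \eqref{minimax}, along such a direction a sufficiently small relative MSE $\delta^2$ over $[r_0,2r_0]$ requires
\[
N\ge c\,\delta^{-2}\min\{(1+\gamma)^2,\beta^{-p}\},
\]
with $\gamma$ evaluated at $r_0$. This holds for biased estimators, adaptive sensing and unlimited sensing power. The second term in the minimum cannot be dropped when $\mu$ has an atom.

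\begin{proposition}\label{prop:atom}
If $\alpha>0$, then $\Pi(\bw)\le7\alpha^{-4p}$ for every $\bw$. If in addition $\mu$ has bounded support and both extreme points of the support have mass $\alpha$, then
\[
\Pi(\bw)\le\sqrt{2\pi\ee}\;\alpha^{-p}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:atom}.\end{proof}

Thus the Gaussian bound survives at every exponential scale of $\gamma$, for most directions, exactly when $\mu$ has no atoms. The second estimate shows that the exponent in \eqref{main} is sharp for every law that is uniform on a finite set, and for a symmetrically clipped Gaussian law.

For instance, let the entries of $\mathbf E$ be $\pm\sigma_e$ with equal probability, and let $\gamma=2^{\theta p}$ with $\theta>0$ fixed. For most directions,
\[
\Pi(\bw)=\begin{cases}(1+o(1))\,\Pi\G,&\theta<1/2,\\ 2^{p+o(p)},&\theta\ge1/2.\end{cases}
\]

\subsection{An Example}

Some directions must be excluded from Theorem~\ref{thm:main}, and they need not be sparse.

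\begin{proposition}\label{prop:flat}
Let $\mu$ be uniform on $\{-1,1\}$, let $p\ge2$, and suppose that all entries of $\bw$ have equal magnitude. There is a universal $c>0$ such that
\[
\Pi(\bw)\ge\frac{c\,p^2}{\log^2p}\quad\text{if }\gamma=\frac p{4\log p},\qquad\qquad \Pi(\bw)\le25p\quad\text{if }\gamma\ge4p .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:atom}.\end{proof}

It was observed in \cite{ZWG} that perturbation can lower the CRLB of a given matrix. For Gaussian perturbation this effect disappears when the matrix is optimized, since $\Pi\G$ increases with $\sigma_e$. In the example, multiplying $\sigma_e^2$ by $16\log p$ divides even the optimized bound by at least $c\,p/\log^2p$. The stronger perturbation spreads the values of $\sigma_e\be\T\bw$ far enough apart that the additive noise can be seen around each of them.

\section{Uniform Perturbation}

For uniform errors no direction has to be excluded. Order the magnitudes of the entries as $|w|_{(1)}\ge|w|_{(2)}\ge\cdots$, append zeros, and define
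\[
\gamma_k=\frac{\sigma_e^2}{\sigma_n^2}\sum_{j\ge k}|w|_{(j)}^2 .
\]
So $\gamma_1=\gamma$, and $\gamma_k$ is the same ratio after the $k-1$ largest entries are deleted.

\begin{theorem}\label{thm:unif}
Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$. There are universal constants $c,C>0$ such that, for every $p$ and $\bw$,
\[
c\prod_{k=1}^4\sqrt{1+\gamma_k}\le\Pi(\bw)\le C\prod_{k=1}^4\sqrt{1+\gamma_k}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:unif}.\end{proof}

Along a fixed direction with $d$ nonzero entries, the penalty therefore grows like $\gamma^{\min\{d,4\}/2}$. In the scalar problem it is of order $\sqrt\gamma$ instead of $\gamma^2$. Four nonzero entries already restore the Gaussian exponent.

\section{Further Discussion}

Lower bounds on $\Pi$ constrain every sensing matrix and, through \eqref{minimax}, every estimator. Upper bounds on $\Pi$ are local statements about the CRLB. The matrices that approach them are tuned to $\bw$ and have unrestricted power, and we do not construct one scheme that attains them for all $\bw$.

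Two questions remain open. For a general law with atoms, we locate the typical saturation level of $\Pi$ only between $\alpha^{-p+o(p)}$ and $7\alpha^{-4p}$. Also, the sharpness of the exponent is proved for Theorem~\ref{thm:main} only. Matrices obeying the last two conditions of \eqref{design} may follow the Gaussian formula over a longer range.

\section{Conclusion}

The quadratic penalty found in \cite{ZWG} extends well beyond Gaussian perturbation. For any fixed i.i.d.\ law and most directions in high dimension, the best CRLB agrees with the Gaussian one, including its constant, up to an exponentially large noise ratio. For symmetric binary perturbation the agreement ends at $\gamma=2^{p/2+o(p)}$. Earlier gains are possible along special directions, such as flat vectors for binary errors and nearly $3$-sparse vectors for uniform errors. No law makes the penalty worse by more than the factor $\kappa\G/\kappa_*$.

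\appendix

\section{Basic Inequalities and Proof of Proposition~\ref{prop:crlb}}\label{app:crlb}

Let $X=S+\sigma Z$, where $S$ is any random variable and $\sigma>0$. With $v=(x-S)/\sigma$, conditioning on $S$ gives
\begin{equation}\label{ident}
1-F_X(x)=\E\,\Phi(-v),\qquad -\sigma^2f_X'(x)=\E[v\phi(v)]=\E\big[(Z^2-1)1_{\{X>x\}}\big].
\end{equation}

\begin{lemma}\label{lem:basic}
Variables of this form have the following properties.
\begin{enumerate}
\item[(a)] $K(aX+b)=a^{-4}K(X)$ for $a\ne0$. If the law of $S$ is a mixture, then $k_X(x)$ is at most the corresponding average of the components' values at $x$. In particular, $K(X)\le\kappa\G/\sigma^4$.
\item[(b)] $f_X(x)^2\le2\sqrt{K(X)}\,A(F_X(x))$ for all $x$.
\item[(c)] $K(X)\le336\|f_X'''\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $X$. Part (a) follows from scaling and from the joint convexity of $(a,q)\mapsto a^2/q+a^2/(1-q)$.

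For (b), integrate $|(f^2/2)'|\le\sqrt{KF(1-F)}\,f$ from $-\infty$ to $x$, or from $x$ to $+\infty$.

For (c), put $D=\|f'''\|_\infty$. Taylor's formula gives, for $h>0$,
\[
\big|2F(x)-5F(x-h)+4F(x-2h)-F(x-3h)-h^2f'(x)\big|\le\tfrac{5+64+81}{24}Dh^4\le7Dh^4 .
\]
All four values of $F$ lie in $[0,F(x)]$, so $|f'(x)|\le6F(x)/h^2+7Dh^2$. Minimizing over $h$ gives $f'(x)^2\le168DF(x)$. By reflection the same holds with $1-F(x)$. Finally, $F(1-F)\ge\frac12\min\{F,1-F\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crlb}]
Put $x=-\bh\T\bw$, so that $P_\bh=1-F_z(x)$. Differentiation and \eqref{ident} give
\begin{equation}\label{grad}
\nabla P_\bh=f_z(x)\bh+\mathbf d(x),\qquad \bw\T\nabla P_\bh=\sigma_n^2f_z'(x),
\end{equation}
where $\mathbf d(x)=(\sigma_e/\sigma_n)\E[\be\,\phi((x-\sigma_e\be\T\bw)/\sigma_n)]$. Each measurement thus contributes $\sigma_n^4k_z(x)\le1/\Pi(\bw)$ to $\bw\T\bJ\bw$. With $\bu=\bw/\|\bw\|_2$, the lower bound in \eqref{best} follows from ${\rm tr}(\bJ^{-1})\ge1/(\bu\T\bJ\bu)$.

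For the upper bound, fix $x$ with $f_z'(x)\ne0$ and a vector $\bh$ with $\bh\T\bw=-x$. Use $N-p+1$ copies of $\bh$ and the columns $t\bb_1,\dots,t\bb_{p-1}$, where the $\bb_j$ form an orthonormal basis of $\bw^\perp$. The outcome probabilities do not depend on $t$, and $t^{-1}\nabla P_{t\bb_j}\to f_z(0)\bb_j$ as $t\to\infty$.

Let $\mathbf G$ have these $p$ distinct gradients as rows, starting with $\nabla P_\bh$. Then $\bJ=\mathbf G\T\mathbf D\mathbf G$ with a fixed diagonal $\mathbf D$. The first column of $\mathbf G^{-1}$ tends to $\bu/(\bu\T\nabla P_\bh)$, and the others tend to zero. Hence
\[
{\rm tr}(\bJ^{-1})\to\frac{\|\bw\|_2^2}{(N-p+1)\sigma_n^4k_z(x)},
\]
and it remains to optimize $x$.

For \eqref{minimax}, condition on any internal randomness of the scheme. The score for $r$ is a sum of $N$ martingale differences, each with conditional variance at most $1/(r_0^2\Pi_0)$. The van Trees inequality \cite{GL} bounds the Bayes risk of $\bu\T\hat\bw$ below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Apply it to the density $(2/r_0)\sin^2(\pi(r-r_0)/r_0)$ on $[r_0,2r_0]$, which vanishes at the endpoints and has information $4\pi^2/r_0^2$.
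\end{proof}

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

Let $Q$ be the quantile function of $z$. Lemma~\ref{lem:basic}(b) says that $Q'\ge K(z)^{-1/4}Q_*'$. Therefore
\[
\sigma_z^2=\frac12\int_0^1\!\!\int_0^1(Q(q)-Q(t))^2\dd q\dd t\ge K(z)^{-1/2}v_* .
\]
This is the inequality $\Pi(\bw)\le(1+\gamma)^2/\kappa_*$. Equality would force $Q$ to be bounded. Applying this observation to Gaussian $z$ gives $\kappa\G>\kappa_*$.

Now let $X_*$ have quantile function $Q_*$, distribution function $F_*$ and density $f_*=\sqrt{2A(F_*)}$. This density is Lipschitz, and $|f_*'|=\sqrt{F_*(1-F_*)}$ almost everywhere. For $X=X_*+\sigma Z$, the concavity of $\sqrt{q(1-q)}$ gives
\[
|f_X'(x)|\le\E|f_*'(x-\sigma Z)|\le\sqrt{F_X(x)(1-F_X(x))}.
\]
So $K(X)\le1$. If $\mu=\mu_*$ and $\bw$ has one nonzero coordinate, scaling gives $K(z)\le v_*^2/(\sigma_e\|\bw\|_2)^4$. Hence $\Pi(\bw)\ge\gamma^2/\kappa_*$. Letting $\gamma\to\infty$ identifies the supremum.\qed

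\section{Averaging over Directions}\label{app:prelim}

Generate the direction as $\bg/\|\bg\|_2$ with $\bg\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and set
\[
s^2=\|\bg\|_2^2/p,\qquad S=\bg\T\be/\sqrt p,\qquad \tau=s^2/\gamma,\qquad X=S+\sqrt\tau Z .
\]
Given $\bg$, the variable $z$ has the law of $\sigma_nX/\sqrt\tau$. Thus
\begin{equation}\label{normal}
\frac1{\Pi(\bw)}=\tau^2K(X),\qquad \frac1{1+\gamma}=\frac\tau{s^2+\tau}.
\end{equation}
Distributions and $\E$ are understood conditionally on $\bg$, while $\mathbb E$ and $L^q$ norms also average over $\bg$. Pointwise estimates are made on the event $\mathcal E=\{1/2\le s^2\le2\}$, whose probability tends to one. Constants do not depend on $p$, $\bg$ or $\tau$.

Fix $\beta_0\in(\alpha,\beta)$. Choose $R$ so that $\omega=\mu([-R,R])$ satisfies $1-\omega+\alpha<\beta_0$. Let $\nu$ be $\mu$ conditioned on $[-R,R]$ and then centered. Its atoms have mass at most $\alpha/\omega<1$, so its variance $v_0$ is positive. For $\zeta\in\mathbb C$ define
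\[
m(\zeta)=\int\ee^{\zeta x}\dd\nu(x),\qquad r(\zeta)=\frac{|m(\zeta)|^2}{m(2\,{\rm Re}\,\zeta)},\qquad \psi(\zeta)=1-\omega+\omega\,\mathbb E\,r(g_1\zeta).
\]
The Cauchy-Schwarz inequality gives $0\le r\le1$.

\begin{lemma}\label{lem:psi}
There are $c,L>0$ such that $\psi(\zeta)\le\ee^{-c|\zeta|^2}$ for $|\zeta|\le L$, and $\psi(\zeta)\le\beta_0$ for $|\zeta|>L$.
\end{lemma}
\begin{proof}
We first show that $\limsup_{|\zeta|\to\infty}\mathbb E\,r(g_1\zeta)\le\alpha/\omega$. Write $\zeta=\lambda+\ii\xi$. By passing to subsequences, it suffices to treat two cases.

Suppose that $|\lambda|\to\infty$. Let $b$ be the right endpoint of the support of $\nu$, and let $\delta>0$. For real $t>0$,
\[
m(t)\le\sqrt{m(2t)\,\nu((b-\delta,b])}+\ee^{t(b-\delta)} .
\]
The last term is $o(\sqrt{m(2t)})$ as $t\to\infty$. Letting $\delta\to0$ gives $\limsup_{t\to\infty}r(t)\le\nu(\{b\})\le\alpha/\omega$. The left endpoint gives the same bound as $t\to-\infty$. Since $r(g_1\zeta)\le r(g_1\lambda)\le1$, the reverse Fatou lemma settles this case.

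Suppose instead that $\lambda$ converges and $|\xi|\to\infty$. We have
\[
\mathbb E\,r(g_1\zeta)=\iint\left[\int\phi(g)\frac{\ee^{\lambda g(x+x')}}{m(2\lambda g)}\,\ee^{\ii\xi g(x-x')}\dd g\right]\dd\nu(x)\dd\nu(x').
\]
As $m\ge1$ on $\mathbb R$, the nonoscillating factor is bounded by $\phi(g)\ee^{C|g|}$, and it converges in $L^1$. By the Riemann-Lebesgue lemma and dominated convergence, the contribution of $x\ne x'$ tends to zero. The diagonal contributes at most $\alpha/\omega$, because $\sum_x\nu(\{x\})^2\ee^{2\lambda gx}\le(\alpha/\omega)m(2\lambda g)$.

This proves the second assertion for some $L$. Next, $r(\zeta)=1-v_0|\zeta|^2+o(|\zeta|^2)$ near zero, so $1-r(\zeta)\ge v_0|\zeta|^2/2$ on some disc $|\zeta|\le\delta_0$. For $|\zeta|\le L$ it follows that
\[
1-\psi(\zeta)\ge\tfrac12\omega v_0|\zeta|^2\,\mathbb E\big[g_1^21_{\{|g_1|\le\delta_0/L\}}\big]=c|\zeta|^2 .\qedhere
\]
\end{proof}

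Let $\mathcal I=\{j:|e_j|\le R\}$ and $\rho(\zeta)=\prod_{j\in\mathcal I}r(g_j\zeta/\sqrt p)$. By independence,
\begin{equation}\label{rho}
\mathbb E\rho(\zeta)=\psi(\zeta/\sqrt p)^p\le\begin{cases}\ee^{-c|\zeta|^2},&|\zeta|\le L\sqrt p,\\ \beta_0^p,&|\zeta|>L\sqrt p.\end{cases}
\end{equation}
Let $\chi$ be the characteristic function of $S$. Conditioning on $\mathcal I$ and on the entries outside $\mathcal I$ gives
\begin{equation}\label{chi}
|\chi(\xi)|\le\E\sqrt{\rho(\ii\xi)} .
\end{equation}
Finally, put
\[
D=\sup_x|F_S(x)-\Phi(x/s)|,\qquad \Delta=\int(1+|\xi|)\left|\chi(\xi)1_{\{|\xi|\le L\sqrt p\}}-\ee^{-s^2\xi^2/2}\right|\dd\xi .
\]
Since $\max_j|g_j|/\sqrt p\to0$ and $s\to1$ in probability, Lindeberg's theorem gives $D\to0$ and $\chi(\xi)-\ee^{-s^2\xi^2/2}\to0$ in probability. By \eqref{rho}, \eqref{chi} and dominated convergence, $\mathbb E[\Delta1_{\mathcal E}]\to0$. Hence $\Delta\to0$ in probability. We write $F\G$ and $f\G$ for the distribution function and density of $\mathcal N(0,s^2+\tau)$. For all $\tau$ we have $\|F_X-F\G\|_\infty\le D$.

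\section{Proof of Theorem~\ref{thm:fim}}\label{app:fim}

On $\mathcal E$, the first condition in \eqref{design} gives $\tau\ge\tau_0:=\beta^{p/2}/2$. Below, $o(1)$ denotes a bound that depends only on $\bg$ and tends to zero in probability.

For $\tau_0\le\tau\le1$, Fourier inversion gives
\[
\|f_X-f\G\|_\infty+\|f_X'-f\G'\|_\infty\le\Delta+\int_{|\xi|>L\sqrt p}(1+|\xi|)\ee^{-\tau_0\xi^2/2}|\chi(\xi)|\dd\xi .
\]
The integral has mean at most $C\beta_0^{p/2}/\tau_0\to0$. For $\tau\ge1$, integration by parts bounds the two norms by $CD/\sqrt\tau$ and $CD/\tau$. After rescaling, $F_z$, $\sigma_zf_z$ and $\sigma_z^2f_z'$ therefore differ from their Gaussian counterparts by $o(1)$, uniformly in the argument and in $\tau\ge\tau_0$.

Next consider the component $\mathbf d_\perp$ of the vector $\mathbf d$ in \eqref{grad} orthogonal to $\bw$. Subtracting a multiple of $\bg$ does not affect this component, so inversion gives
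\[
\|\bw\|_2\|\mathbf d_\perp(x)\|_2\le C\int\ee^{-\tau_0\xi^2/2}\|\mathbf q(\xi)\|_2\dd\xi,\qquad \mathbf q(\xi)=\E\big[(\be-\ii\xi\bg/\sqrt p)\ee^{\ii\xi S}\big].
\]
The function $\eta(t)=\E[(e_1-\ii t)\ee^{\ii te_1}]$ satisfies $|\eta(t)|\le2|t|$, and $\eta(t)=o(t)$ at zero. By Jensen's inequality, the characteristic function $\hat\mu$ of $\mu$ satisfies $\mathbb E|\hat\mu(g_1t)|^2\le\psi(\ii t)$. Factoring each coordinate of $\mathbf q$ gives
\[
\mathbb E\|\mathbf q(\xi)\|_2^2\le p\,\mathbb E|\eta(g_1\xi/\sqrt p)|^2\cdot\psi(\ii\xi/\sqrt p)^{p-1}.
\]
The first factor is at most $4\xi^2$ and tends to zero for fixed $\xi$. By Lemma~\ref{lem:psi} and dominated convergence, the integral over $|\xi|\le L\sqrt p$ has mean tending to zero. The remaining part has mean at most $C\beta_0^{p/2}/\tau_0$. Hence $\|\bw\|_2\|\mathbf d_\perp\|_2=o(1)$. In the Gaussian model $\mathbf d_\perp=\mathbf 0$.

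Write an arbitrary vector as $\ba=t\bw+\bb$ with $\bb\perp\bw$, and put $\tilde\ba=t\bw/(1+\gamma)+\bb$. In the Gaussian model,
\[
\ba\T\nabla P_{\bh_i}=\phi(\bh_i\T\bw/\sigma_z)\,\bh_i\T\tilde\ba/\sigma_z .
\]
By \eqref{grad} and the estimates above, replacing the Gaussian law by $\mu$ changes this number by at most
\[
o(1)\left(\frac{|t|}{1+\gamma}+\frac{|\bh_i\T\bb|}{\sigma_z}+\frac{\|\bb\|_2}{\|\bw\|_2}\right)\le o(1)\left(\frac{|\bh_i\T\tilde\ba|}{\sigma_z}+\frac{\|\tilde\ba\|_2}{\|\bw\|_2}\right),
\]
where we used $|\bh_i\T\bw|\le B\sigma_z$. By the last condition in \eqref{design}, the squares of these changes sum to at most $o(1)\sum_i(\bh_i\T\tilde\ba)^2/\sigma_z^2\le o(1)\,\ba\T\bJ\G\ba$. The denominators $P_{\bh_i}(1-P_{\bh_i})$ are bounded below and change by a factor $1+o(1)$. The triangle inequality in $\mathbb R^N$ now gives $\ba\T\bJ\ba=(1+o(1))\,\ba\T\bJ\G\ba$, uniformly in $\ba$.\qed

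\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For the upper bound, let $F$ be the distribution function of $z/\sigma_z$, so that $\|F-\Phi\|_\infty\le D$. We may assume $D>0$. Let $x_0$ maximize $k_Z$, and put $h=D^{1/3}$. For some $x_1\in[x_0-h,x_0+h]$,
\[
F''(x_1)=\frac{F(x_0+h)-2F(x_0)+F(x_0-h)}{h^2}=\Phi''(x_0)+O(h).
\]
Also $F(x_1)=\Phi(x_0)+O(h)$. Hence $K(z/\sigma_z)\ge\kappa\G-O(D^{1/3})$ for all $\gamma$, as required.

For the lower bound, since $\epsilon$ is arbitrary, it suffices by \eqref{normal} to show that with probability tending to one,
\begin{equation}\label{goal}
\tau^2k_X(x)\le\frac{(1+\epsilon)\kappa\G}{(1+\gamma)^2}+\epsilon\beta^p\qquad\text{for all }x\in\mathbb R,\ \tau>0 .
\end{equation}
Choose $T\ge1$ with $(1+2/T)^2\le1+\epsilon$. If $\tau>T$, then $\gamma\le2/T$ on $\mathcal E$, and \eqref{goal} follows from Lemma~\ref{lem:basic}(a). From now on $\tau\le T$ and $p$ is large.

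Condition on $\bg$, on $\mathcal I$ and on the entries $e_j$ with $j\notin\mathcal I$. Then $X=b+Y$, where $b$ is the conditional mean and
\[
Y=S_0+\sqrt\tau Z,\qquad S_0=p^{-1/2}\sum_{j\in\mathcal I}g_j\tilde e_j,
\]
with $\tilde e_j$ i.i.d.\ of law $\nu$. Note that $\mathbb Eb^2\le\mathbb ES^2=1$. The laws of $Y$ and $S_0$ are always taken under this conditioning. The moment generating function $M$ of $Y$ satisfies, for $\zeta=\lambda+\ii\xi$,
\begin{equation}\label{mgf}
|M(\zeta)|^2=M(2\lambda)\,\ee^{-\tau|\zeta|^2}\rho(\zeta).
\end{equation}

\emph{Step 1: the derivative of the density.} Put $\ell=\lceil p^{3/4}\rceil$ and $\tau_1=\beta_0^p$. For integers $|\lambda|\le\ell$, with $\zeta=\lambda+\ii\xi$, define
\begin{align*}
U_\lambda&=\int_{|\zeta|\le L\sqrt p}|\zeta|\sqrt{\rho(\zeta)}\dd\xi,\\
V_\lambda&=\sup_{\tau_1\le t\le T}t\int_{|\zeta|>L\sqrt p}|\zeta|\ee^{-t|\zeta|^2/2}\sqrt{\rho(\zeta)}\dd\xi+\sqrt{\tau_1}\int\ee^{-\tau_1\xi^2}\sqrt{\rho(\zeta)}\dd\xi .
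\end{align*}
Minkowski's inequality, \eqref{rho} and $\rho^2\le\rho$ give
\begin{equation}\label{UV}
\|U_\lambda\|_{L^4}\le C\ee^{-c\lambda^2},\qquad \|V_\lambda\|_{L^2}\le Cp\,\beta_0^{p/2}.
\end{equation}
To handle the supremum, cover $[\tau_1,T]$ by $O(p)$ intervals $[t_0,2t_0]$. On each one, $t\ee^{-t|\zeta|^2/2}\le2t_0\ee^{-t_0|\zeta|^2/2}$, and $t_0\int|\zeta|\ee^{-t_0|\zeta|^2/2}\dd\xi\le C$.

We claim that for all $x$, all $\tau\le T$ and all integers $|\lambda|\le\ell$,
\begin{equation}\label{deriv}
\tau|f_Y'(x)|\le C\ee^{-\lambda x}\sqrt{M(2\lambda)}\,\big(\tau U_\lambda1_{\{\tau\ge\tau_1\}}+V_\lambda\big).
\end{equation}
For $\tau\ge\tau_1$ this follows from \eqref{mgf} and the inversion formula $f_Y'(x)=-\frac1{2\pi}\int\zeta\ee^{-\zeta x}M(\zeta)\dd\xi$. For $\tau<\tau_1$, use \eqref{ident} and $|v|\phi(v)\le\ee^{-v^2/4}$, and then invert:
\[
\tau|f_Y'(x)|\le\sqrt{4\pi\tau_1}\,f_{S_0+\sqrt{2\tau_1}Z}(x)\le C\sqrt{\tau_1}\,\ee^{-\lambda x}\sqrt{M(2\lambda)}\int\ee^{\tau_1(\lambda^2-\xi^2)}\sqrt{\rho(\zeta)}\dd\xi .
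\]
Here we used that the moment generating function of $S_0$ is at most $M$ on $\mathbb R$. Since $\tau_1\ell^2\le1$, the claim follows.

\emph{Step 2: the tail probability.} Put $\Lambda=\log M$ on $\mathbb R$ and $\sigma^2=2R^2+T$. Every exponential tilt of $\nu$ has variance at most $R^2$. So on $\mathcal E$ we have $\tau\le\Lambda''\le\sigma^2$, and $\Lambda'(0)=0$.

Suppose that $F_Y(x)\ge1/2$. Cantelli's inequality gives $x\ge-\sigma$. Let $\lambda$ be the least positive integer with $\Lambda'(2\lambda)\ge x+2\sigma$. Then
\[
\Lambda'(2\lambda)\le x+2\sigma+2\sigma^2,\qquad |x|\le x+2\sigma\le2\sigma^2\lambda .
\]
Tilt the law of $Y$ by $\ee^{2\lambda Y}$. By Chebyshev's inequality, the tilted law gives mass at least $3/4$ to $(x,x+4\sigma+2\sigma^2)$. Hence
\[
1-F_Y(x)\ge\tfrac34M(2\lambda)\,\ee^{-2\lambda(x+4\sigma+2\sigma^2)} .
\]
If $\lambda\le\ell$, combining this with \eqref{deriv} gives
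\begin{equation}\label{near}
\tau^2k_Y(x)\le\ee^{C\lambda}(\tau^2U_\lambda^2+V_\lambda^2).
\end{equation}
If $\lambda>\ell$, then $x>\Lambda'(2\ell)-2\sigma$. Chernoff's bound, the convexity inequality $\Lambda(\ell)\ge\Lambda(2\ell)-\ell\Lambda'(2\ell)$ and \eqref{mgf} give
\[
1-F_Y(x)\le\ee^{\Lambda(2\ell)-2\ell\Lambda'(2\ell)+4\sigma\ell}\le\ee^{4\sigma\ell}\frac{M(\ell)^2}{M(2\ell)}\le\ee^{4\sigma\ell}\rho(\ell).
\]
Fix $\delta\in(0,1)$ with $\beta_0^{1-\delta}<\beta$. H\"older's inequality in \eqref{ident} gives $\tau|f_Y'(x)|\le C(1-F_Y(x))^{1-\delta/2}$. Therefore, in this case,
\begin{equation}\label{far}
\tau^2k_Y(x)\le\ee^{C\ell}\rho(\ell)^{1-\delta}.
\end{equation}

When $F_Y(x)<1/2$, the same argument applies with negative $\lambda$. Together, \eqref{near} and \eqref{far} show that
\begin{equation}\label{WV}
\tau^2k_Y(x)\le\tau^2W(|x|)+V\qquad\text{for all }x\text{ and all }\tau\le T,
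\end{equation}
where
\[
W(a)=\sum_{a/(2\sigma^2)\le|\lambda|\le\ell}\ee^{C|\lambda|}U_\lambda^2,\qquad V=\ee^{C\ell}\Big(\sum_{|\lambda|\le\ell}V_\lambda^2+\rho(\ell)^{1-\delta}+\rho(-\ell)^{1-\delta}\Big).
\]
By \eqref{UV}, $\|W(a)\|_{L^2}$ is bounded and tends to zero as $a\to\infty$, uniformly in $p$. Since $L\sqrt p<\ell=o(p)$, the bounds \eqref{rho} and \eqref{UV} and Jensen's inequality give $\mathbb EV=o(\beta^p)$.

\emph{Step 3: large $|x|$.} We remove the extra conditioning by Lemma~\ref{lem:basic}(a). For $|x|>2a$, \eqref{WV} gives
\[
\tau^2k_X(x)\le\tau^2\,\E\big[W(a)+W(0)1_{\{|b|>a\}}\big]+\E V .
\]
The coefficient of $\tau^2$ has mean at most $\mathbb EW(a)+\|W(0)\|_{L^2}/a$. Given $\epsilon'>0$, choose $a$ independent of $p$ so that this mean is at most $\epsilon'\kappa\G/(2+T)^2$. By \eqref{normal}, $\tau\le(2+T)/(1+\gamma)$ on $\mathcal E$. Markov's inequality then proves \eqref{goal} for all $|x|>2a$ and $\tau\le T$, with probability at least $1-\epsilon'-o(1)$.

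\emph{Step 4: bounded $|x|$.} For all $\tau\le T$,
\[
\tau|f_X'(x)|\le\tau|f\G'(x)|+\tau\Delta+C\,\E V_0 .
\]
For $\tau\ge\tau_1$ this follows from inversion and \eqref{chi}. For $\tau<\tau_1$ it follows by averaging \eqref{deriv} with $\lambda=0$. On $|x|\le2a$ the product $F\G(1-F\G)$ is bounded below, and $|F_X-F\G|\le D$. Hence, once $D$ is small,
\[
\tau\sqrt{k_X(x)}\le\frac{\sqrt{\kappa\G}+C(D+\Delta)}{1+\gamma}+C\,\E V_0 .
\]
The variables $D$, $\Delta$ and $\beta^{-p/2}\,\E V_0$ tend to zero in probability. So \eqref{goal} holds on $|x|\le2a$ with probability tending to one. As $\epsilon'$ was arbitrary, the proof is complete.\qed

\section{Proofs of Propositions~\ref{prop:atom} and~\ref{prop:flat}}\label{app:atom}

\begin{proof}[Proof of Proposition~\ref{prop:atom}]
The variable $\sigma_e\be\T\bw$ has an atom of mass at least $\alpha^p$. Since $A\le\pi/16$, Lemma~\ref{lem:basic}(b) gives
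\[
\frac{\alpha^{2p}}{2\pi\sigma_n^2}\le\max_xf_z(x)^2\le\frac\pi8\sqrt{K(z)} .
\]
Thus $\Pi(\bw)\le(\pi^4/16)\alpha^{-4p}\le7\alpha^{-4p}$.

Under the additional assumption, $\sigma_e\be\T\bw$ takes its largest value $x_0$ with probability at least $\alpha^p$. Apply \eqref{ident} at $x=x_0+\sigma_n$. There $v\ge1$, so $\Phi(-v)\le\phi(v)/v\le v\phi(v)$. Consequently
\[
\sigma_n^4k_z(x)\ge\frac{(\E[v\phi(v)])^2}{\E\,\Phi(-v)}\ge\E[v\phi(v)]\ge\phi(1)\alpha^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The variable $X=z/(\sigma_e\|\bw\|_2)$ has characteristic function $\cos^p(\xi/\sqrt p)\,\ee^{-\xi^2/(2\gamma)}$. Since $|\cos t|\le\ee^{-t^2/2}$ for $|t|\le1$,
\[
\|f_X'''\|_\infty\le C+\int_{\sqrt p}^\infty\xi^3\ee^{-\xi^2/(2\gamma)}\dd\xi=C+(\gamma p+2\gamma^2)\ee^{-p/(2\gamma)} .
\]
This is bounded when $\gamma=p/(4\log p)$. Lemma~\ref{lem:basic}(c) then gives $\Pi(\bw)=\gamma^2/K(X)\ge c\gamma^2$.

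If $\gamma\ge4p$, the atoms of $\sigma_e\be\T\bw$ are at least $4\sigma_n$ apart. Let $x_0$ be a heaviest atom. Its mass is $m_0=2^{-p}\binom p{\lfloor p/2\rfloor}\ge1/(2\sqrt p)$. In \eqref{ident} at $x=x_0+\sigma_n$, only atoms to the right of $x_0$ contribute negatively to $\E[v\phi(v)]$. Therefore
\[
\sigma_n^2|f_z'(x)|\ge m_0\Big(\phi(1)-\sum_{j\ge1}(4j-1)\phi(4j-1)\Big)\ge\frac{m_0}5 .
\]
As $F_z(1-F_z)\le1/4$, we obtain $1/\Pi(\bw)\ge1/(25p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

Put $a_j=\sigma_e|w|_{(j)}$ and $s_k^2=\sigma_n^2+\sum_{j\ge k}a_j^2=\sigma_n^2(1+\gamma_k)$. By symmetry we may take $z=\sum_ja_je_j+\sigma_nZ$. We must show that $K(z)$ is of order $1/(s_1s_2s_3s_4)$.

Split $z$ into four independent parts. Part $k$ consists of the terms with $j\equiv k\pmod4$ and a Gaussian variable of variance $\sigma_n^2/4$. Since the $a_j$ are nonincreasing, its variance is at least $s_k^2/4$. Its density $f_k$ is log-concave. A log-concave density on $\mathbb R$ with variance one is at most one \cite[Lemma~5.5]{LV}, so $\|f_k\|_\infty\le2/s_k$. By unimodality, $\|f_k'\|_1\le4/s_k$. Lemma~\ref{lem:basic}(c) now gives
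\[
K(z)\le336\,\|f_1'*f_2'*f_3'*f_4\|_\infty\le\frac C{s_1s_2s_3s_4}.
\]

For the converse, write $z=x_0+V+R$, where $x_0=-\sqrt3(a_1+a_2+a_3)$ and $R=\sum_{j\ge4}a_je_j+\sigma_nZ$. Then $V$ is a sum of three independent variables, uniform on $[0,2\sqrt3a_j]$. The variable $R$ is symmetric, and $\E R^4\le3s_4^4$. For $t>0$ let
\[
P(t)=\prod_{j=1}^3\min\Big\{1,\frac t{2\sqrt3a_j}\Big\},
\]
where a factor is one if $a_j=0$. Then $\Pr(V\le t)\le P(t)\le\Pr(V\le3t)$, and $P(t)\le(t/s_4)^3P(s_4)$ for $t\ge s_4$. It follows that
\[
F_z(x_0+3s_4)\ge\tfrac12P(s_4),\qquad F_z(x_0-12s_4)\le P(s_4)\,\E\Big[\frac{|R|^3}{s_4^3}1_{\{|R|\ge12s_4\}}\Big]\le\tfrac14P(s_4).
\]
So $F_z^{1/4}$ increases by at least $cP(s_4)^{1/4}$ on an interval of length $15s_4$. On the other hand, $A(q)\le\frac23q^{3/2}$ and Lemma~\ref{lem:basic}(b) give $(F_z^{1/4})'\le K(z)^{1/4}$. Hence
\[
K(z)\ge\frac{c\,P(s_4)}{s_4^4}\ge\frac c{s_1s_2s_3s_4},
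\]
where the last step uses $a_j\le s_j$ and $s_4\le s_j$ for $j\le3$.\qed

\end{document}
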